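# On Recognizing Convex Quadratically Constrained Quadratic Programs via Graph Neural Networks: A Sharp Threshold for Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) on the tripartite graph of a quadratically constrained quadratic program (QCQP) can represent its feasibility, optimal value and optimal solution, provided that the program is convex. We ask which programs *look* convex to such networks. Call one QCQP a twin of another if no network distinguishes it from some number of copies of the other. We study the minimization of $\frac12x^\top(A+\lambda I)x$ over the unit ball, where $A$ is the adjacency matrix of an input graph. For each fixed rational $\lambda$, we prove that the existence of a convex twin is decidable if $\lambda<\lambda^*$ and undecidable if $\lambda>\lambda^*$, where $\lambda^*=2.01980\ldots$ is an explicit algebraic number. Above the threshold, undecidability persists for bounded degrees and with a constant spectral margin. Moreover, the smallest convex twin has no computable size bound, and the version without copies is NP-complete. It follows that the best upper bound a GNN can certify for a non-convex trust-region problem cannot be computed to within a certain fixed additive error.

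## 1 Introduction

*Quadratically constrained quadratic programs* (QCQPs) include trust-region subproblems and many models in power systems and signal processing. Their coefficients can be arranged on a graph, which makes *graph neural networks* (GNNs) a natural tool for predicting their solutions.

The theory of this approach was developed for linear programs by Chen et al. (2023) and for linearly constrained quadratic programs by Chen et al. (2024). Qian and Morris (2026) treat semidefinite programs with a higher-order architecture. For QCQPs, Wu et al. (2025) introduced a tripartite graph with one node for each quadratic term. They proved that *message-passing GNNs* (MP-GNNs) on this graph approximate the feasibility, optimal value and optimal solution of convex instances. They also showed that this fails without convexity, using two trust-region problems built from a hexagon and from two triangles.

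Convexity in this theorem is a promise that the network cannot check. If we add $\frac12\|x\|^2$ to both objectives in the counter-example, the triangles give a convex program and the hexagon does not. The two remain indistinguishable, so the hexagon program has a *convex twin*. This raises the question of *which QCQPs are indistinguishable from a convex one*. These are the instances that no network can reject without also rejecting a convex input.

The closest earlier results concern graph covers and signings. Ruozzi and Tatikonda (2013) showed that *all* covers of a symmetric matrix with positive diagonal are positive definite exactly when the matrix is scaled diagonally dominant, which is easy to test. Our question is an existential counterpart of theirs. Carlson et al. (2016) proved that the existence of a positive semi-definite signing of a weighted matrix is NP-complete. Verification of GNNs is undecidable in several settings (Sälzer and Lange, 2022; Benedikt et al., 2024), but there the network is part of the input and encodes the hard problem. Our input is only an unweighted graph.

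Our contributions are as follows.

- **Sharp Threshold.** Consider the family of the counter-example with a rational diagonal shift $\lambda$. The existence of a convex twin is decidable if and only if $\lambda<\lambda^*\approx2.0198$.
- **Robust Hardness.** Above $\lambda^*$, undecidability holds with bounded degrees and a constant margin. For twins of the same size as the input, the problem is NP-complete.
- **Certified Bounds.** The best upper bound that MP-GNNs can certify for a trust-region problem is uncomputable, even approximately.

The constant $\lambda^*$ goes back to Hoffman (1972). Jiang and Polyanskii (2021) proved that graphs with least eigenvalue at least $-\lambda$ have a finite forbidden-subgraph description exactly when $\lambda<\lambda^*$; see also Acharya and Jiang (2024). We use their finiteness theorem below the threshold. Above it, we show that these graphs can encode the finite actions of any finitely presented group.

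### Notations

Graphs are finite, nonempty and simple unless called multigraphs. We write $|G|$ for the number of vertices, $A(G)$ for the adjacency matrix, and $\lambda_{\min}(G)$ for its least eigenvalue. The disjoint union of $N$ copies of $G$ is $NG$. Let $\rho$ be the real root of $\rho^3=\rho+1$, and set
$$\lambda^*:=\rho^{1/2}+\rho^{-1/2}=2.01980\ldots$$
This number is irrational.

## 2 Graph Representation of QCQPs

### 2.1 Quadratically Constrained Quadratic Programs

A QCQP has the form
$$\min_{x^{\rm L}\le x\le x^{\rm U}}\ \tfrac12x^\top Qx+p^\top x\quad\text{s.t.}\quad\tfrac12x^\top Q^ix+(p^i)^\top x+b^i\le0,\quad i=1,\dots,m.$$
It is *convex* if $Q$ and all $Q^i$ are positive semi-definite. To a graph $G$ and a real number $\lambda$ we associate
$$\mathcal I_\lambda(G):\qquad\min\ \frac\lambda2\sum_jx_j^2+\sum_{jk\in E(G)}x_jx_k\quad\text{s.t.}\quad\sum_jx_j^2-1\le0 .$$
This instance is convex exactly when $\lambda_{\min}(G)\ge-\lambda$. The counter-example of Wu et al. (2025) is the pair $\mathcal I_0(2K_3)$, $\mathcal I_0(C_6)$.

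### 2.2 Tripartite MP-GNNs

The tripartite graph of Wu et al. (2025) has the following nodes.

- **Variable nodes** $u_j$ carry the feature $(p_j,x_j^{\rm L},x_j^{\rm U})$.
- **Quadratic nodes** $v_{jk}$, one for each product $x_jx_k$ that occurs, carry $2q_{jk}$ if $j<k$ and $q_{jj}$ if $j=k$.
- **Constraint nodes** $c_i$ carry $b^i$.

For $j<k$, the node $v_{jk}$ is joined to $u_j$ and $u_k$ with weight $1$, and to $c_i$ with weight $2q^i_{jk}$. The node $v_{jj}$ is joined to $u_j$ with weight $2$, and to $c_i$ with weight $q^i_{jj}$. The edge $u_jc_i$ has weight $p^i_j$.

An MP-GNN embeds the features and applies finitely many layers. Each layer updates the quadratic, constraint, quadratic and variable nodes, in this order. The new state of a node $x$ is a function of its old state and of weighted sums $\sum_yw_{xy}f(h_y)$ of transformed neighbor states. The output is a function of the three sums of final states, one sum for each kind of node. All these functions are arbitrary continuous maps. Two QCQPs are *indistinguishable* if every MP-GNN gives them the same output.

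### 2.3 Twins

The *$N$-fold copy* of a QCQP has $N$ blocks of variables, each with the original bounds. The objective and the non-constant part of each constraint are summed over the blocks, and the constants $b^i$ are kept. Thus the $N$-fold copy of $\mathcal I_\lambda(G)$ is $\mathcal I_\lambda(NG)$.

**Definition 1 (Twins).** A *twin of order $N$* of a QCQP is any QCQP indistinguishable from its $N$-fold copy. The problem $\mathrm{Twin}(\lambda)$ asks, given $G$, whether $\mathcal I_\lambda(G)$ has a convex twin of some order.

**Definition 2 (Equivalent graphs).** A coloring of a multigraph is *equitable*, with *degree matrix* $\kappa$, if each vertex of color $a$ has exactly $\kappa_{ab}$ edges to color $b$. We write $G\sim H$ if $G$ and $H$ have equitable colorings with the same degree matrix and the same proportion of each color.

## 3 Theoretical Results

### 3.1 Twins and certificates of non-convexity

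**Proposition 1.** *Let $G$ be a graph and $\lambda\in\mathbb R$.*

*(i) The convex twins of order $N$ of $\mathcal I_\lambda(G)$ are exactly the instances $\mathcal I_\lambda(H)$ with $H\sim G$, $|H|=N|G|$ and $\lambda_{\min}(H)\ge-\lambda$.*

*(ii) If $G$ is connected, some MP-GNN $F_G$ outputs $1$ on $\mathcal I_\lambda(H)$ when $H\sim G$, and $0$ for all other graphs $H$.*

The proof is in Appendix C. Since $H$ may be replaced by several copies of itself, a convex twin exists exactly when some $H\sim G$ has $\lambda_{\min}(H)\ge-\lambda$. For connected $G$, exactly one of two things therefore happens. Either $\mathcal I_\lambda(G)$ has a convex twin, or a single network flags all its copies as non-convex and flags no convex member of the family.

### 3.2 The threshold for convex twins

The key lemma says that convex twins can be made to correspond to permutation actions of a prescribed group. Given a group $\Gamma$ and elements $z_1,\dots,z_l$ with $l\ge1$, call an action of $\Gamma$ on a finite nonempty set *good* if every $z_i$ acts as an involution without fixed points.

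**Lemma 1.** *For every real $\lambda>\lambda^*$ there are $\eta>0$, $\Delta\in\mathbb N$ and a polynomial-time algorithm with the following property. Given a finite presentation of $\Gamma$ and words $z_1,\dots,z_l$, it outputs a connected graph $G$ of maximum degree at most $\Delta$ such that, whenever $|\lambda'-\lambda|\le\eta$,*
$$\Big\{\tfrac{2|H|}{|G|}:\ H\sim G,\ \lambda_{\min}(H)\ge-\lambda'\Big\}=\{N:\ \Gamma\text{ has a good action on }N\text{ points}\}.$$

Message passing does not detect whether a walk closes up, so equivalence alone imposes no group relations. Convexity supplies them. We arrange for a Schur complement to have non-positive diagonal, so that it is positive semi-definite only if it vanishes. Its vanishing forces prescribed triangles to close. The main work is to reproduce this mechanism in an unweighted graph with $\lambda$ arbitrarily close to $\lambda^*$, while controlling every equivalent graph.

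**Theorem 1.** *For rational $\lambda$, the problem $\mathrm{Twin}(\lambda)$ is decidable if and only if $\lambda<\lambda^*$.*

The hardness is not caused by instances on the boundary of convexity.

**Theorem 2.** *For every real $\lambda>\lambda^*$ there are $\eta>0$ and $\Delta$ such that the following hold for graphs $G$ of maximum degree at most $\Delta$.*

*(i) No algorithm separates the connected $G$ for which $\mathcal I_{\lambda-\eta}(G)$ has a convex twin from those for which $\mathcal I_{\lambda+\eta}(G)$ has none.*

*(ii) It is NP-hard to separate the $G$ for which $\mathcal I_{\lambda-\eta}(G)$ has a convex twin of order $1$ from those for which $\mathcal I_{\lambda+\eta}(G)$ has none of order $1$.*

*(iii) If $\lambda$ is rational, deciding whether $\mathcal I_\lambda(G)$ has a convex twin of order $1$ is NP-complete. Moreover, no computable function of $|G|$ bounds the least order of a convex twin, over the $G$ that have one.*

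Both theorems are proved in Appendix A, and Lemma 1 is proved in Appendix B.

### 3.3 The best certifiable upper bound is uncomputable

The trust-region problem $\mathcal I_0(G)$ has optimal value $\frac12\lambda_{\min}(G)$. Call a network *valid* if it never underestimates the optimal value on this family. For connected $G$, the best bound that a network can certify for $G$ and its copies is
$$U(G):=\inf_{F\text{ valid}}\ \sup_N\ F(\mathcal I_0(NG)).$$

**Corollary 1.** *We have $U(G)=\frac12\sup_{H\sim G}\lambda_{\min}(H)$. For every $\tau<-\lambda^*/2$ there is $\varepsilon>0$ such that no algorithm separates $U(G)\ge\tau+\varepsilon$ from $U(G)\le\tau-\varepsilon$, even on graphs of bounded degree.*

*Proof.* Let $U'=\frac12\sup_{H\sim G}\lambda_{\min}(H)$. If $H\sim G$, then $\mathcal I_0(|G|H)$ and $\mathcal I_0(|H|G)$ are indistinguishable (Appendix C), so $U(G)\ge U'$. All optimal values in the family are non-positive, so the network $U'F_G$ is valid, and $U(G)\le U'$. Now apply Theorem 2(i) with $\lambda=-2\tau$ and $\varepsilon=\eta/2$. ∎

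The opposite extreme is easy to compute. Equivalent graphs have the same spectral radius $\lambda_{\max}(G)$, and the bipartite double cover of $G$ has least eigenvalue $-\lambda_{\max}(G)$. Hence the optimal values in the class of $G$ have minimum $-\frac12\lambda_{\max}(G)$ and supremum $U(G)$. For the hexagon these are $-1$ and $-\frac12$, the two values in the counter-example of Wu et al. (2025).

## 4 Discussions

**The role of quadratic nodes.** Suppose that $Q$ entered the network only through sums $\sum_kq_{jk}f(h_k)$, diagonal included. Let $\Pi$ be the projection that averages over the stable color classes. Then $\Pi Q\Pi$ would be indistinguishable from $Q$, and it would be positive semi-definite whenever any twin is. Our question would reduce to one eigenvalue computation. Quadratic nodes let the network count individual coefficients, which rules out this averaging.

**Scope.** The results concern instances with repeated structure. If color refinement separates all vertices of $G$, then every $H\sim G$ inherits the eigenvalues of $G$, so only convex instances have convex twins. The approximation theorem of Wu et al. (2025) is unaffected, since it assumes convexity. Below the threshold we prove decidability only, and make no claim about efficiency.

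## 5 Conclusions

Convexity of a QCQP can be tested in polynomial time. Whether a QCQP looks convex to tripartite MP-GNNs is NP-hard at a fixed size and undecidable across sizes. This already happens with one ball constraint and unit off-diagonal coefficients, and in that family undecidability begins exactly at $\lambda^*$. The complexity of the fixed-size problem below $\lambda^*$ remains open.

## References

- H. Acharya and Z. Jiang. Beyond the classification theorem of Cameron, Goethals, Seidel, and Shult. arXiv:2404.13136, 2024.
- D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.
- M. Benedikt, C.-H. Lu and T. Tan. Decidability of graph neural networks via logical characterizations. arXiv:2404.18151, 2024.
- M. R. Bridson and H. Wilton. The triviality problem for profinite completions. *Invent. Math.*, 2015. arXiv:1401.2273.
- P. J. Cameron, J.-M. Goethals, J. J. Seidel and E. E. Shult. Line graphs, root systems, and elliptic geometry. *J. Algebra*, 1976.
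- C. Carlson, K. Chandrasekaran, H.-C. Chang and A. Kolla. Invertibility and largest eigenvalue of symmetric matrix signings. arXiv:1611.03624, 2016.
- Z. Chen, J. Liu, X. Wang, J. Lu and W. Yin. On representing linear programs by graph neural networks. *ICLR*, 2023.
- Z. Chen, X. Chen, J. Liu, X. Wang and W. Yin. Expressive power of graph neural networks for (mixed-integer) quadratic programs. arXiv:2406.05938, 2024.
- A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.
- A. J. Hoffman. On limit points of spectral radii of non-negative symmetric integral matrices. In *Graph Theory and Applications*, Springer, 1972.
- Z. Jiang and A. Polyanskii. Forbidden induced subgraphs for graphs and signed graphs with eigenvalues bounded from below. arXiv:2111.10366, 2021.
- F. T. Leighton. Finite common coverings of graphs. *J. Combin. Theory Ser. B*, 1982.
- C. Qian and C. Morris. On the expressive power of GNNs to solve linear SDPs. arXiv:2604.27786, 2026.
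- N. Ruozzi and S. Tatikonda. Message-passing algorithms for quadratic minimization. *JMLR*, 2013. arXiv:1212.0171.
- M. Sälzer and M. Lange. Fundamental limits in formal verification of message-passing neural networks. arXiv:2206.05070, 2022.
- J. B. Shearer. On the distribution of the maximum eigenvalue of graphs. *Linear Algebra Appl.*, 1989.
- A. M. Slobodskoi. Undecidability of the universal theory of finite groups. *Algebra i Logika*, 1981.
- C. Wu, Q. Chen, A. Wang, T. Ding, R. Sun, W. Yang and Q. Shi. On representing convex quadratically constrained quadratic programs via graph neural networks. *TMLR*, 2025. arXiv:2411.13805.

## A Detailed proof of the main theorems

### A.1 Sketch of the proof

1. **Groups to matrices.** We encode good actions as multigraphs with a prescribed degree matrix for which $A+D\succeq0$, where $D$ is a prescribed diagonal (B.1 and B.2).
2. **Tuning the diagonal.** For $\lambda>\lambda^*$, unweighted graphs produce a dense set of Schur complements (B.3).
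3. **Removing the weights.** We use these graphs to simulate $D$, and show that the simulation is sound for every equivalent graph (B.4 to B.6).
4. **Below the threshold.** Almost all connected candidates are generalized line graphs, whose existence is decided by a linear program (A.4).

We use three published results.

- **(S)** There is a finitely presented group $\Gamma_0$ for which no algorithm decides whether a given word is trivial in every finite quotient (Slobodskoi, 1981; see Bridson and Wilton, 2015, Theorem 2.1).
- **(CGSS)** Generalized line graphs have least eigenvalue at least $-2$, and only finitely many other connected graphs do (Cameron et al., 1976).
- **(JP)** For $2\le\lambda<\lambda^*$, only finitely many connected graphs have least eigenvalue in $[-\lambda,-2)$ (Jiang and Polyanskii, 2021, Theorem 17, also numbered 2.10).

### A.2 Color refinement

Color refinement starts from a constant coloring and repeatedly splits vertices according to the multisets of their neighbors' colors. It ends at the *stable coloring*, which is the coarsest equitable one. The following facts are standard (Angluin, 1980; Leighton, 1982).

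**Fact 1.** *$H\sim G$ if and only if $H$ has an equitable coloring with the degree matrix and proportions of the stable coloring of $G$.*

Indeed, the colorings in Definition 2 form an equitable coloring of $G\sqcup H$. It refines the stable coloring of $G\sqcup H$, which restricts to that of $G$. In particular, $H\sim NG$ is the same as $H\sim G$.

**Fact 2.** *Let $G$ and $H$ have equitable colorings with the same degree matrix. In both, keep only the edges whose pair of colors lies in a fixed set. Suppose that what remains of $G$ is a forest. Then the components of equally colored vertices $v\in G$ and $v'\in H$ are isomorphic, by a color-preserving map sending $v$ to $v'$.*

Indeed, the colored tree of non-backtracking walks from a vertex depends only on its color. This tree is finite only if the component is a tree, and then it is a copy of the component.

### A.3 Proof of Theorem 2

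Take $\eta$ and $\Delta$ from Lemma 1.

**(i)** Given a word $w$ in the group $\Gamma_0$ of (S), let $\Gamma=\Gamma_0*\langle s\rangle$ and $z=wsw^{-1}s^{-1}$. If $w$ is trivial in every finite quotient of $\Gamma_0$, then $z$ is trivial in every finite action, so no action is good.

Suppose instead that $w\ne1$ in a finite quotient $\Omega$. Let $\Gamma_0$ act on $\Omega\times\{1,2\}$ by left multiplication, and let $s$ exchange $(1,1)$ and $(1,2)$. Then $wsw^{-1}$ and $s$ are disjoint transpositions. Hence $z$ has order $2$ in a finite quotient of $\Gamma$, and the regular action of that quotient is good. The claim follows from Lemma 1, Proposition 1 and (S).

**(ii)** Given a graph $Y$ with at least one edge, let $\Gamma$ be free on generators $s_v$, $v\in V(Y)$. Take one word $s_u^{-1}s_v$ for each edge $uv$. A good action on $\{1,2,3,4\}$ gives the proper coloring $v\mapsto s_v(1)$. Conversely, a proper coloring by elements of $\mathbb Z_2^2$ gives a good action by translations. If $G$ is the output of Lemma 1, then twins of order $1$ of $\mathcal I_{\lambda\pm\eta}(2G)$ correspond to $N=4$. This reduces $4$-colorability to the separation problem.

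**(iii)** For membership in NP, guess $H$, run color refinement, and test whether the rational matrix $A(H)+\lambda I$ is positive semi-definite. Hardness follows from (ii). A computable bound on the least order would decide $\mathrm{Twin}(\lambda)$ on these graphs by exhaustive search, contradicting (i). ∎

### A.4 Proof of Theorem 1

Theorem 2(i) covers $\lambda>\lambda^*$. Fix a rational $\lambda<\lambda^*$.

Compute the stable degree matrix $\kappa$ of $G$, and split the colors into the components of the relation $\kappa_{ab}>0$. Within a component, the class sizes $n_a$ satisfy $n_a\kappa_{ab}=n_b\kappa_{ba}$, so their proportions are forced. Proportions between components can be adjusted by taking copies. We may therefore treat each component separately. The task is to decide whether $\kappa$ has a *realization*, meaning a graph with an equitable coloring of matrix $\kappa$, whose least eigenvalue is at least $-\lambda$. It suffices to look for a connected one. Its degrees are at most the maximum degree $k$ of $G$.

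If $\lambda<2$, interlacing excludes long induced paths. This bounds the diameter, and hence the size in terms of $k$, so exhaustive search suffices.

If $2\le\lambda<\lambda^*$, first test the finitely many exceptions in (CGSS) and (JP). It remains to decide whether some generalized line graph realizes $\kappa$. Such a graph is obtained from the line graph of a simple graph $R$. For each $v\in V(R)$, one adds a possibly empty cocktail party graph (a complete graph minus a perfect matching) and joins it to all edges at $v$.

Define a *tile* to be a nonempty colored graph on at most $k+2$ vertices, consisting of a clique of *slots* completely joined to a cocktail party graph. We require each non-slot vertex to have the neighbor counts prescribed by $\kappa$. There are finitely many tiles. Two slots, possibly equal, are *compatible* if they have the same color $a$ and their neighbor counts add up to row $a$ of $\kappa$.

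Consider non-negative variables $x_E$ for tiles $E$, and $y_{ss'}=y_{s's}$ for compatible slots, subject to
$$\sum_Ex_E=1,\qquad\sum_{s'}y_{ss'}=x_E\quad\text{for every slot $s$ of every tile $E$}.$$
A generalized line graph realizing $\kappa$ gives a solution: count the tiles at the vertices of $R$ and their pairings along its edges, and normalize.

Conversely, scale a rational solution to even integers. Take $x_E$ copies of each tile and pair the slots according to $y$. This defines a multigraph whose vertices are the tiles. Pass to a finite simple cover of it, for example by assigning the standard generators of a power of $\mathbb Z_3$ to its edges as voltages. Identifying paired slots in the cover gives a generalized line graph that realizes $\kappa$. Linear programming therefore decides the question. ∎

## B Proof of Lemma 1

### B.1 From presentations to complexes

**Lemma 2.** *There is an absolute integer $\Delta_0$ for which the following can be constructed in polynomial time: a connected simplicial $2$-complex $K$ with vertex degrees at most $\Delta_0$ and $\pi_1(K)\cong\Gamma$, together with disjoint chordless $4$-cycles $(a_i,c_i,b_i,c_i')$ representing the conjugacy classes of the $z_i$.*

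*Proof.* We may assume that there is a generator and that all words are nonempty. Let $Y$ be a path with one vertex per generator, with an unfilled $3$-cycle attached at each vertex. Then $\pi_1(Y)$ is free on the generators. Every relator and every $z_i$ is spelled by a closed walk of polynomial length.

Triangulate the product of $Y$ with a long path by adding one diagonal to each square. Give each walk its own range of heights. In that range, follow the walk, rising by one after each step, and finally descend along the starting vertex. The resulting closed walks visit each vertex at most twice in total.

For each such walk $(w_0,\dots,w_n=w_0)$, add a new cycle $(y_0,\dots,y_n=y_0)$ and the triangles $\{y_j,y_{j+1},w_{j+1}\}$ and $\{y_j,w_j,w_{j+1}\}$. This attaches a mapping cylinder. Then add further cycles, passing from length $n$ to length $\max(4,\lceil n/2\rceil)$, until the length is $4$. Join consecutive cycles by a triangulated annulus, with no chords and with at most three crossing edges at each vertex.

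These steps preserve the homotopy type and keep the degrees bounded. Finally, cone off the last $4$-cycle of each relator. ∎

A *flat system* of order $N$ assigns an $N$-element set $V_a$ to each vertex of $K$, and bijections $\pi_{ab}=\pi_{ba}^{-1}:V_a\to V_b$ to its edges, such that the composition around each triangle of $K$ is the identity. Composition along closed walks defines an action of $\pi_1(K)$, and every action on $N$ points arises this way (Hatcher, 2002, Section 1.3). For a distinguished cycle $(a,c,b,c')$, put
$$\sigma=\pi_{ca}\pi_{bc},\qquad\sigma'=\pi_{c'a}\pi_{bc'}.$$
The action is good exactly when $\sigma'\sigma^{-1}$ is a fixed-point-free involution for every distinguished cycle.

### B.2 From complexes to semi-definite matrices

We define a set of *types*, consisting of points and faces. The *points* are the vertices of $K$. The *faces* are the following multisets of points, each with a weight $\omega$.

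- Each triangle of $K$ is a face of weight $1/(2\Delta_0)$.
- Each distinguished cycle $(a,c,b,c')$ gives three faces $\{a,b,c\}$, $\{a,b,c'\}$ and $\{a,a,b\}$, each of weight $1/2$.
- Each edge of $K$ is a face, weighted so that the faces containing both of its ends have total weight $1$.

The last weight is positive, because an edge lies in fewer than $\Delta_0$ triangles and in at most one face of the second kind.

Define a symmetric matrix $\kappa$ on the types. Set $\kappa_{ab}=1$ for each edge $ab$ of $K$, and set $\kappa_{a_ib_i}=2$ and $\kappa_{a_ia_i}=1$. For a point $a$ and a face $\tau$, let $\kappa_{a\tau}$ be the multiplicity of $a$ in $\tau$. All other entries are zero. Put
$$D_\tau=1/\omega_\tau,\qquad D_a=\sum_\tau\kappa_{a\tau}\omega_\tau .$$

A *model* of order $N$ is a loopless multigraph $X$, equitably colored by the types with matrix $\kappa$, with $N$ vertices of each type. We write $V_a$ for its vertices of type $a$, and $D$ for the diagonal matrix given by the types. There is a connected model $X_0$ of order $2$. To build it, take two copies of the set of types, join distinct types within each copy as $\kappa$ prescribes, and join the two copies of each $a_i$.

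**Lemma 3.** *(i) Some model $X$ of order $N$ has $A(X)+D\succeq0$ if and only if $\Gamma$ has a good action on $N$ points.*

*(ii) There is an absolute $\gamma>0$ such that, for every model, $A(X)+D+\gamma I\succeq0$ implies $A(X)+D\succeq0$.*

*Proof.* Write $A=A(X)$. Face vertices are pairwise non-adjacent. Eliminating them leaves a Schur complement $S$ on the point vertices, with
$$S_{xx}=\sum_t\omega_t(A_{xt}-A_{xt}^2)\le0,\qquad S_{xy}=A_{xy}-\sum_t\omega_tA_{xt}A_{yt}\quad(x\ne y),$$
where $t$ runs over the face vertices. Hence $A+D\succeq0$ if and only if $S=0$.

**From a model to an action.** Suppose $S=0$. The diagonal entries show that no face vertex has a multiple edge. The other entries show that the neighbors of each face vertex are pairwise adjacent. The matchings over the edges of $K$ therefore form a flat system.

Fix a distinguished cycle $(a,c,b,c')$ and $y\in V_b$. The vertex of type $\{a,a,b\}$ next to $y$ has two distinct neighbors $x,x'\in V_a$. They are the two neighbors of $y$ in $V_a$, so $A_{xy}=A_{x'y}=1$. They are also adjacent to each other, so $x'=\iota x$, where $\iota$ is the perfect matching inside $V_a$.

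The vertex of type $\{a,b,c\}$ next to $y$ is adjacent to $\sigma y$, so $\sigma y\in\{x,x'\}$. Likewise $\sigma'y\in\{x,x'\}$. If $\sigma y=\sigma'y$, then $S_{\sigma y,y}\le1-\frac32<0$, a contradiction. Thus $\sigma'\sigma^{-1}=\iota$, and the action is good.

**From an action to a model.** Take the flat system of a good action. Use its matchings as edges, and add a face vertex for each lift of an edge or triangle of $K$. For each distinguished cycle, join $x\in V_a$ to $\sigma'\sigma^{-1}x$. Join each $y\in V_b$ to $\sigma y$ and $\sigma'y$, and add three face vertices with neighborhoods
$$\{\sigma y,\,y,\,\pi_{bc}y\},\qquad\{\sigma'y,\,y,\,\pi_{bc'}y\},\qquad\{\sigma y,\,\sigma'y,\,y\}.$$
This is a model. The ends of an edge over an edge of $K$ share faces of total weight $1$, by the choice of weights. The ends of every other edge between point vertices share exactly two faces, each of weight $1/2$. Non-adjacent point vertices share no face. Hence $S=0$.

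**The margin.** If $S\ne0$, some principal submatrix of $S$ of order at most $2$ is not positive semi-definite. The same then holds for the principal submatrix of $A+D$ on these vertices and their face neighbors. Its order is bounded and its entries lie in a finite set, both depending only on $\Delta_0$. There are finitely many such matrices, so we can choose $\gamma$ such that each has an eigenvalue below $-\gamma$. ∎

### B.3 A dense set of pivots

Fix $\lambda>\lambda^*$ and write $M(T)=A(T)+\lambda I$. Define $\theta\in(0,1)$ by $\theta+1/\theta=\lambda$, and put $u_*=\theta/(1-\theta)$.

A *gadget* is a connected rooted graph $T$ in which every block is a clique and $M(T)\succ0$. Its *pivot* is
$$d(T)=\min\{x^\top M(T)x:\ x_{\rm root}=1\}.$$
A *bunch* is a disjoint union of gadgets whose roots have been made pairwise adjacent. To *hang* a bunch on a vertex is to join that vertex to all of its roots.

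Give a gadget of pivot $d\ne1$ the *value* $1/(d-1)$, and give a bunch the sum $s$ of the values of its gadgets. Eliminating the non-root vertices of a bunch leaves $\mathbf 1\mathbf 1^\top+\operatorname{diag}(d_i-1)$, whose determinant is $(1+s)\prod_i(d_i-1)$. This matrix is positive definite in each of the following cases:

- **(P)** all $d_i>1$;
- **(N)** one $d_i<1$, all others exceed $1$, and $s<-1$.

In case (N), at most one eigenvalue is non-positive and the determinant is positive.

By the Sherman–Morrison formula, eliminating such a bunch lowers the diagonal entry of the vertex it hangs on by the *load* $s/(1+s)$. A single gadget of any pivot $d$ has load $1/d$. A new root carrying bunches of total load $g<\lambda$ is therefore a gadget of pivot $\lambda-g$.

In particular, adding a new root above a gadget changes its pivot by the map $h(d)=\lambda-1/d$, whose fixed points are $\theta$ and $1/\theta$. A path on $j$ vertices, rooted at an end, has load $g_j$, where $g_1=1/\lambda$ and $g_{j+1}=1/(\lambda-g_j)$. These loads increase to $\theta$, and the values of the paths tend to $u_*$.

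**Lemma 4.** *The pivots of gadgets are dense in $(0,1)$.*

The constructions below are modeled on the caterpillars of Shearer (1989) and the rowing graphs of Jiang and Polyanskii (2021). Those works approximate a prescribed eigenvalue. Here $\lambda$ is fixed and we approximate a prescribed pivot.

*Proof.* **Case 1: $\lambda\ge5/2$.** Here $\theta+1/\lambda\le9/10$. For $t\in(0,1/\theta]$, choose an integer $k\ge0$ with $\lambda-t-k/\lambda\in[\theta,\theta+1/\lambda)$. Then
$$t=\lambda-k/\lambda-1/t'\qquad\text{for some }t'\in(10/9,\,1/\theta].$$
The right side is the pivot of a root carrying $k$ leaves and a gadget of pivot $t'$. Iterate this expansion $n$ times, and replace the last $t'$ by $\lambda$, the pivot of a single vertex. All resulting pivots are at least their targets, so they are positive. Each step multiplies the error by at most $0.81$. Thus every $t$ is a limit of pivots.

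**Case 2: $\lambda^*<\lambda<5/2$.** Put $\delta=\lambda-2$. Then $u_*>1$ and $u_*+u_*^2=1/\delta$.

*Step 1: the values of bunches of kind (P) are dense in $[u_*,\infty)$.* A new root carrying such a bunch, of value $s\ge0$, has pivot greater than $1$ and value
$$\varphi(s)=\Big(\delta+\frac1{1+s}\Big)^{-1}.$$
So if $s$ is attainable, then so is $\varphi(s)+k\varphi(0)$ for every integer $k\ge0$. On $[0,\infty)$ we have $0<\varphi'\le(1+\delta)^{-2}$. Moreover,
$$\varphi(0)<1,\qquad\varphi(u_*)=u_*,\qquad\varphi(\infty)=1/\delta>u_*+1 .$$
Hence every $t\ge u_*$ equals $\varphi(t')+k\varphi(0)$ for some $t'$ in the bounded interval $[u_*,\varphi^{-1}(u_*+1)]$. Iterate, and replace the last $t'$ by $0$, the value of the empty bunch. The error tends to zero.

*Step 2: some pivot lies in $(\theta,1)$.* A root carrying paths on one and two vertices has pivot
$$d_0=\lambda-\frac1\lambda-\frac\lambda{\lambda^2-1}.$$
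With $r=\theta^{-2}$, direct substitution gives
$$d_0>\theta\iff\frac1{r+1}+\frac{r+1}{r^2+r+1}<1\iff r^3>r+1\iff\lambda>\lambda^*.$$
This is where the threshold enters. If $d_0<1$, the step is complete.

Otherwise $\lambda>2.05$, since $d_0$ increases with $\lambda$ and is less than $1$ at $2.05$. Hence $\theta<4/5$. The increments of the loads $g_j$ are at most $g_2-g_1=1/(\lambda^3-\lambda)<1/6$, and by Step 1 loads are dense in $[\theta,1]$. We can therefore raise the two loads towards $1$ in steps smaller than $1/6$. The pivot decreases towards $\delta<1$, and its first value below $1$ exceeds $5/6>\theta$.

*Step 3: pivots are dense near $\theta$.* The iterates of $h$ on the pivot from Step 2 increase to $1/\theta>1$. The last iterate $d<1$ satisfies $d\ge1/(\lambda-1)$. Its value $-t$ therefore satisfies
$$t\ge1+1/\delta>1+2u_*.$$
By Step 1, we can add this gadget to bunches of kind (P) whose values are dense near $t-1-u_*>u_*$. We get bunches of kind (N) with values $s$ dense near $-1-u_*$. A new root carrying one has pivot $\lambda-1+1/(1+s)$. These pivots are dense near $\lambda-1-1/u_*=\theta$.

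*Step 4.* The map $h^{-1}(t)=1/(\lambda-t)$ is a contraction of $(0,1)$ with fixed point $\theta$. Given $t\in(0,1)$, choose $n$ such that $h^{-n}(t)$ lies in the neighborhood from Step 3. Approximate $h^{-n}(t)$ by a pivot and add $n$ new roots in succession. For a close enough approximation, all intermediate pivots are positive and the last is close to $t$. ∎

### B.4 Construction of the graph

Let $k_a=\sum_b\kappa_{ab}$ be the degree of a type $a$. The pairs $(k_a,D_a)$ lie in a finite set independent of the input. Let $\bar k$ and $\bar D$ bound their coordinates.

**Connectors.** A *connector* is a path with an even number $L\ge2$ of interior vertices. Let $B\succ0$ be the matrix $M$ of its interior. For end values $z,z'$, minimizing over the interior contributes
$$-\alpha(z^2+z'^2)+2\beta zz',\qquad\alpha=(B^{-1})_{11}=g_L<\theta,\quad\beta=-(B^{-1})_{1L}=\frac1{\det B}>0 .$$
Put $\mu=\lambda-1-\alpha>1/\theta-1>0$. Since $\beta\to0$ as $L\to\infty$, we can fix $L$ with
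$$\beta(1+2\bar k/\gamma)<\mu,\qquad\beta(\bar D+\gamma)<\mu.\tag{B.1}$$

**Gadgets for the types.** For each type $a$ we want a gadget $T_a$, of pivot $d_a$, such that
$$\varepsilon_a:=k_a\mu-k_a^2\Big(\frac1{d_a}-1\Big)\quad\text{satisfies}\quad D_a+\frac\gamma2<\frac{\varepsilon_a}\beta<D_a+\gamma.\tag{B.2}$$
As $d_a$ runs over $(0,1)$, the number $\varepsilon_a$ runs over $(-\infty,k_a\mu)$. By (B.1), an open interval of pivots satisfies (B.2).

Let $T_a$ be a root carrying one bunch, made of a gadget $T_a'$ and a path on $\ell_a$ vertices. Call the root of this path the *marker*. As $\ell_a\to\infty$, the value of the bunch tends to $s=u_*+1/(d(T_a')-1)$. As $d(T_a')$ ranges over $(0,1)$, this limit takes every value below $-1$. So the limiting pivot $\lambda-1+1/(1+s)$ takes every value in $(0,1)$.

By Lemma 4 we can choose $T_a'$, depending only on $(k_a,D_a)$, so that (N) and (B.2) hold strictly in the limit. Only finitely many graphs $T_a'$ are used. All requirements are strict inequalities, and the values of long paths converge locally uniformly in $\lambda>2$. Hence there are $\eta\in(0,\lambda-2)$ and $\ell_0>1+\max_a|T_a'|$, both independent of the input, with the following property. For all $\ell_a\ge\ell_0$ and all $|\lambda'-\lambda|\le\eta$, each $T_a$ is a gadget and (B.1) and (B.2) hold, with all quantities computed at $\lambda'$.

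Give the types the distinct lengths $\ell_0,\ell_0+1,\dots$. From now on fix such a $\lambda'$, and compute $M,\alpha,\beta,\mu,d_a,\varepsilon_a$ at $\lambda'$.

**The graph.** For a model $X$, define a simple graph $\widehat X$. Replace each vertex of type $a$ by a copy of $T_a$ and $k_a$ new vertices called *ports*, one for each incident edge. Make the ports and the root of $T_a$ into a clique. Replace each edge of $X$ by a connector between its two ports.

The algorithm outputs $G=\widehat{X_0}$. This graph is connected, has bounded degree, and is computable in polynomial time.

### B.5 Good actions give convex twins

Given a good action on $N$ points, Lemma 3 provides a model $X$ of order $N$ with $A(X)+D\succeq0$. Put $H=\widehat X$. Color each gadget vertex by its type and its position in $T_a$. Color each port or interior connector vertex by the types at the near and far ends of its connector, together with its distance from the near end. This coloring is equitable, and its matrix and proportions do not depend on $X$. Thus $H\sim G$ and $2|H|/|G|=N$.

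Eliminate the gadgets and the connector interiors from $M(H)$. They form a positive definite principal submatrix. Write the port values at $v\in V(X)$ as $z_v=y_v\mathbf 1+w_v$ with $w_v\perp\mathbf 1$. For $v$ of type $a$, the ports and the gadget contribute
$$\mu\|z_v\|^2-\Big(\frac1{d_a}-1\Big)(\mathbf 1^\top z_v)^2=\varepsilon_ay_v^2+\mu\|w_v\|^2,$$
where the terms in $\alpha$ are included. What remains is $\beta z^\top Pz$, where the permutation matrix $P$ exchanges the two ends of each connector. We have
$$z^\top Pz\ \ge\ y^\top A(X)y-2\sqrt{\bar k}\,\|y\|\|w\|-\|w\|^2\ \ge\ y^\top A(X)y-\frac\gamma2\|y\|^2-\Big(1+\frac{2\bar k}\gamma\Big)\|w\|^2 .$$
By (B.1) and (B.2), the total is at least $\beta\,y^\top(A(X)+D)y\ge0$. Hence $\lambda_{\min}(H)\ge-\lambda'$.

### B.6 Convex twins give good actions

Let $H\sim G$ and $M(H)\succeq0$. Give $G$ its stable coloring, and color $H$ as in Fact 1. The graph $H$ need not have the form $\widehat X$, because the cliques of $G$ may be unrolled in it. We show that unrolling cannot help positive semi-definiteness.

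**Extracting a model.** Call a subset of $V(G)$ *visible* if it is a union of color classes. It then has a counterpart in $H$, which we denote by the same symbol. The vertices of a given degree form a visible set. Visible sets are closed under Boolean operations and under taking neighborhoods, and hence under taking the vertices at a given distance.

Let $\Lambda_1$ be the set of leaves. Let $\Lambda_{j+1}$ consist of the vertices of degree $2$ that are adjacent to $\Lambda_j$ and lie in no earlier layer. Then the following sets are visible for each type $a$.

- The set $Z_a$ of markers consists of the vertices of degree $3$ adjacent to $\Lambda_{\ell_a-1}$. This uses that the lengths are distinct and exceed $1+\max_b|T_b'|$.
- The set $R_a$ of roots of copies of $T_a$ consists of the neighbors of $Z_a$ at distance $L+4$ from $\bigcup_{b\ne a}Z_b$.
- The set $P_a$ of ports consists of the neighbors of $R_a$ that are neither in $Z_a$ nor adjacent to it.
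- The set $W_a$ of gadget vertices consists of the vertices reachable from $R_a$ without entering $P_a$.

The remaining vertices are the connector interiors. The edges that meet them form disjoint paths in $G$. By Fact 2, they form connectors with the same color sequences in $H$. Every other edge of $H$ lies inside one of the sets $C_a=W_a\cup P_a$.

In $H$, as in $G$, each port in $P_a$ has exactly one neighbor in $R_a$. Each vertex of $R_a$ has exactly $\kappa_{ab}$ adjacent ports whose connectors end in $P_b$. Define a multigraph $X$ on $\bigcup_aR_a\subseteq V(H)$, with one edge for each connector. It has no loops, since a loop would require $\kappa_{aa}\ge2$. Thus $X$ is a model of order $N=2|H|/|G|$.

**A reference vector.** In either graph, let $M_a$ be the principal submatrix of $M$ on $C_a$, with $\alpha$ subtracted from the diagonal at the ports. In $G$, define $\psi=1$ on $P_a$. On each copy of $T_a$, with root $r$, define $\psi=-k_aM(T_a)^{-1}e_r$. Then $\psi_r=-k_a/d_a<0$, and
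$$M_a\psi=0\ \text{ on }W_a,\qquad M_a\psi=\varepsilon_a/k_a\ \text{ on }P_a.\tag{B.3}$$
The principal submatrix of $M$ on $W_a$ is invertible and preserves the vectors that are constant on color classes. The indicator of $R_a$ is such a vector, so $\psi$ is one as well. Therefore $\psi$ transfers to $H$, where (B.3) still holds.

We use the classical ground-state identity. If $B$ is an adjacency matrix plus a diagonal matrix, and $t\psi$ denotes an entrywise product, then expanding the squares gives
$$(t\psi)^\top B(t\psi)=\sum_ut_u^2\psi_u(B\psi)_u-\sum_{\text{edges }uv}\psi_u\psi_v(t_u-t_v)^2.\tag{B.4}$$
Call an edge $uv$ inside $C_a$ *negative* if $\psi_u\psi_v<0$.

**Claim.** *The negative edges form a forest in $G$.*

In the clique formed by a root and its ports, they form the star centered at the root. Every cycle lies in a single block. It thus suffices to show that no block $\mathcal B$ of $T_a$ has two positive and two negative entries of $\psi$, since the negative edges of every block then form a star.

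The matrix $B=M(T_a)-d_ae_re_r^\top$ is positive semi-definite, and its kernel is spanned by $\psi$. Deleting the edges of $\mathcal B$ splits $T_a$ into one component for each vertex of $\mathcal B$. For $t$ constant on these components, (B.4) becomes
$$(t\psi)^\top B(t\psi)=\Big(\sum_{i\in\mathcal B}t_i\psi_i\Big)^2-\Big(\sum_{i\in\mathcal B}\psi_i\Big)\sum_{i\in\mathcal B}t_i^2\psi_i .$$
Suppose that $\mathcal B$ has two entries of each sign. Replacing $\psi$ by $-\psi$ if necessary, assume $\sum_{i\in\mathcal B}\psi_i\ge0$. Choose distinct $i,j\in\mathcal B$ with $\psi_i,\psi_j>0$. Set $t_i=1/\psi_i$ and $t_j=-1/\psi_j$, and set $t=0$ on the other components. The right side is non-positive, so $t\psi$ lies in the kernel of $B$. But $t\psi$ is not a multiple of $\psi$. This proves the claim.

**Testing $H$.** Whether an edge is negative depends only on the colors of its ends. By the claim and Fact 2, each component of the negative edges of $H$ contains at most one vertex $v\in R_a$. If it contains $v$, it also contains all ports adjacent to $v$.

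Given $y\in\mathbb R^{V(X)}$, set $t=y_v$ on the component of $v$, and $t=0$ on the rest of $C_a$. Negative edges contribute nothing to (B.4), and all other edges contribute non-positively. By (B.3),
$$(t\psi)^\top M_a(t\psi)\le\varepsilon_a\sum_{v\in R_a}y_v^2 .$$
Let $x$ equal $t\psi$ on each $C_a$, and take the minimizing values on the connector interiors. By (B.2),
$$0\le x^\top M(H)x\le\sum_a\varepsilon_a\sum_{v\in R_a}y_v^2+\beta\,y^\top A(X)y\le\beta\,y^\top\big(A(X)+D+\gamma I\big)y .$$
This holds for every $y$. Lemma 3(ii) gives $A(X)+D\succeq0$, and Lemma 3(i) gives a good action on $N$ points. Together with B.5, this proves Lemma 1. ∎

## C Proof of Proposition 1

We use the following form of Proposition 4 and Lemma 2 of Wu et al. (2025). Two QCQPs are indistinguishable if and only if the disjoint union of their tripartite graphs has a partition with two properties. Each class has equally many nodes from both graphs. Nodes in one class agree in kind, in feature, and in their total edge weight into every class.

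Indeed, hidden states are constant on the classes of such a partition, by induction. Conversely, a network can maintain one-hot codes on the two given graphs, refine them until they stabilize, and read out the class sizes.

**(i)** Suppose that $H\sim G'$ and $|H|=|G'|$. Classify each $u_j$ and each $v_{jj}$ by the color of $j$, and each other $v_{jk}$ by the unordered pair of colors of $j$ and $k$. Put the two constraint nodes in one class. This partition has both properties, so $\mathcal I_\lambda(H)$ and $\mathcal I_\lambda(G')$ are indistinguishable.

Conversely, let $\mathcal J$ be convex and indistinguishable from $\mathcal I_\lambda(NG)$. By the partition, $\mathcal J$ has $N|G|$ variables, no bounds, no linear terms, and one constraint, whose constant is $-1$. Its quadratic nodes are of two sorts. Those of the first sort have feature $\lambda$ and weight $2$ to the constraint. Those of the second sort have feature $2$ and weight $0$ to the constraint. Each variable has total weight $2$ to nodes of the first sort.

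Suppose some $v_{jk}$ with $j\ne k$ is of the first sort. Then $v_{jj}$ is not, so $q^1_{jj}=0\ne q^1_{jk}$. This contradicts $Q^1\succeq0$. Hence the nodes of the first sort are exactly the $v_{jj}$, and $\mathcal J=\mathcal I_\lambda(H)$ for a graph $H$. The class of a quadratic node determines the classes of its ends. So the variable classes give equitable colorings of $H$ and $NG$ with the same degree matrix and class sizes. Thus $H\sim G$.

**(ii)** Choose $t$ such that rounds $t$ and $t+1$ of color refinement give the same partition of $G$. If $H\sim G$, every color of $H$ in round $t+1$ occurs in $G$. Conversely, if every such color occurs in $G$, then the round-$t$ coloring of $H$ is equitable, with the same neighbor counts as in $G$. Since $G$ is connected, all its colors then appear in $H$, in the same proportions. So $H\sim G$.

The network first recognizes the nodes $v_{jj}$ by their weight to the constraint, and ignores their messages from then on. Each variable node stores a one-hot code of its current color, with one extra code for all colors absent from $G$. Each edge node sums the codes of its two ends. A variable then receives its degree times its own code, plus the sum of its neighbors' codes, and this determines its next code. All arguments are integer vectors, so the updates extend to continuous functions.

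After round $t+1$, let $\nu$ be the number of variables with the extra code. The network outputs $\max(0,1-\nu)$. ∎
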